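# Entanglement Alone Induces Barren Plateaus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a volume law between the visible and hidden units of a quantum neural network causes a barren plateau whenever the weights carry a small amount of randomness. No unitary design, independence condition, spectral gap or parameter-shift rule is required, and one proof covers both unitary networks and quantum Boltzmann machines. With high probability, the local Lipschitz constant of every visible objective is at most an explicit factor times the distance of the sampled visible state from the maximally mixed state, down to an exponentially small cutoff. For a single weight this factor is optimal up to a constant. We also show that a plateau induced by $n_h$ hidden qubits extends a distance $\Omega(n_h/\log n_h)$ in every direction, which is again optimal. Finally, for Boltzmann machines with a random eigenbasis, we determine the size of the gradient fluctuations for every spectrum. This last result holds for 4-designs and fails for 3-designs.

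## I. Introduction

Quantum neural networks (QNNs) are useful only if they can be trained. McClean et al. [1] found that random circuits have exponentially small gradients, and such barren plateaus have since become a central concern in quantum machine learning.

Ortiz Marrero, Kieferová and Wiebe [2] proposed that entanglement between the visible and hidden units is one of their causes. For visible and hidden dimensions $D_v$ and $D_h$, their Theorem 3 bounds an averaged Lipschitz constant of a unitary network by
$$
O\Big(\|O_{\rm obj}\|_\infty\|H_k\|_\infty\sqrt{D_v/D_h}\Big),\tag{1}
$$
where $O_{\rm obj}$ is the objective and $H_k$ is a generator. Their Theorem 4 states a similar bound for Boltzmann machines, with an additional inverse-gap factor. However, entanglement is not the hypothesis of either theorem. Both assume a unitary 2-design, and the first also assumes that the state is uncorrelated with the rotated generator.

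Later work has used entanglement to diagnose and mitigate plateaus [3, 4] and has computed variances for designs over Lie groups [5]. The results closest to ours derive small gradients from concentration of the cost. Arrasmith et al. [6] do so for generators with $H_k^2=I$ and independent angles that are uniform over a full period. Miao and Barthel [7] treat Haar-random gates. Li et al. [8] bound the gradient variance by a reduced purity, for locally scrambling circuits with uniform angles. These arguments rely on an invariant parameter distribution. They do not cover narrow or correlated initializations, aperiodic gates, or thermal states.

In this paper we take the entanglement itself as the hypothesis. Our only other assumption is that a weight is not fixed too precisely by the others, and inverse-polynomial noise is enough for this. We obtain an optimal inequality between the gradient and the visible state of the same sample.

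We then show that flatness propagates far from the sample. Zhang et al. [9] bound the effect of changing one local gate under a 2-design assumption, and Mhiri et al. [10] transfer concentration from the whole landscape to large subcubes. Our implication runs outward, from a polynomially small patch to a ball of growing radius.

The proofs use complex analysis in place of Haar integration. The main lemma is a relative of the classical logarithmic-derivative estimates of Cartan and of Macintyre and Fuchs [11], and it uses the weak-type inequality of Boole and Loomis [12].

## II. Deep Models and Volume Laws

Let $D_v=2^{n_v}$, $D_h=2^{n_h}$ and $D=D_vD_h=2^n$. Logarithms are natural. Given nonzero Hermitian generators $H_1,\dots,H_N$, we consider two unnormalized states $A(\theta)$.

- For a **unitary network**, $A(\theta)=U(\theta)\rho_0U(\theta)^{-1}$, where $U(\theta)=e^{-i\theta_NH_N}\cdots e^{-i\theta_1H_1}$ and $\rho_0$ is any state. We fix numbers $b_k\ge2\|H_k\|_\infty$.
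- For a **Boltzmann machine**, $A(\theta)=\exp(-H_0-\sum_k\theta_kH_k)$, where $H_0$ is any Hermitian matrix. We fix numbers $b_k\ge\|H_k\|_\infty$.

Write $Z={\rm Tr}A$, $\rho=A/Z$, $\rho_v={\rm Tr}_h\rho$ and $|z|_b=\sum_kb_k|z_k|$. Both models are entire functions of $\theta$, and they obey the same growth bound.

**Proposition 1.** *For $\theta\in\mathbb R^N$ and $z\in\mathbb C^N$,*
$$\|A(\theta+z)\|_1\le e^{|z|_b}Z(\theta).$$
*In particular, $|\log Z(\theta')-\log Z(\theta)|\le|\theta'-\theta|_b$ for real $\theta,\theta'$.*

*Proof.* In a unitary network, the $k$th gate and its inverse each have norm at most $e^{|z_k|\|H_k\|_\infty}$.

For a Boltzmann machine, let $H$ be the Hamiltonian at $\theta$ and let $W=\sum_kz_kH_k$. Hölder's inequality for Schatten norms gives
$$\|(e^{-H/m}e^{-W/m})^m\|_1\le\|e^{-H/m}\|_m^m\,e^{\|W\|_\infty}\le Z(\theta)e^{|z|_b}.$$
The Lie product formula then gives the bound as $m\to\infty$. The last claim follows because $Z=\|A\|_1$ at real points. ∎

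Section III uses nothing else about the models. Its results therefore also hold with fixed quantum channels between the gates, since channels contract the trace norm. They hold for shared weights if $b_k$ is summed over the gates that share $\theta_k$. The generators and input may be random, provided the bounds $b_k$ hold surely.

Following [2], we say that a sample obeys a *volume law* if $\log D_v-S(\rho_v)\in O(D_v/D_h)$, where $S$ is the von Neumann entropy. As observed there, Pinsker's inequality then gives
$$\|\rho_v-I/D_v\|_1\le\sqrt{2(\log D_v-S(\rho_v))}\in O\big(\sqrt{D_v/D_h}\big).\tag{2}$$

A volume law at one prescribed point cannot control the gradient, because $\rho_v$ may pass through $I/D_v$ at full speed. Some randomness is therefore needed.

We say that $\theta_k$ has **spread** $w$ if the following holds. Conditioned on the other weights, the generators and the input, the law of $\theta_k$ is a mixture of uniform distributions on intervals whose length $\ell$ satisfies $\mathbb E(1/\ell)\le1/w$.

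Slicing a unimodal density of height $1/w$ horizontally shows that it has spread $w$. This includes uniform and Gaussian weights. Adding independent noise of spread $w$ to each entry of an arbitrary random vector also gives spread $w$, so the definition covers the iterates of any optimizer that ends each step by adding such noise. If the model is periodic in $\theta_k$ and $\theta_k$ is conditionally uniform over a period, then $w$ may be taken arbitrarily large.

## III. Barren Plateaus from Entanglement Alone

We state the results here and prove them in Appendices A and B. Fix a visible state $\sigma$ and a seminorm $\|\cdot\|\le\|\cdot\|_1$ on visible operators. The main case is $\sigma=I/D_v$ with the trace norm, which controls all visible objectives simultaneously.

### A. Plateaus for Arbitrary Networks

**Theorem 2 (Gradient from entanglement).** *Consider a unitary network or a Boltzmann machine, and let $J$ index $q$ weights that each have spread $w$. Let $0<\eta<1$, and let $0<\epsilon\le\min(1,b_kw)$ for all $k\in J$. Define*
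$$
L=2+\log\frac1\epsilon,\qquad \kappa_k=b_k+\frac{L}{w\log\big(e+\frac{L}{b_kw}\big)},\qquad r_k=\frac{\eta}{65q^2\kappa_k}.
$$
*With probability at least $1-\eta$ over $\theta$,*
$$
\|\partial_k\rho_v(\theta')\|\le\frac{390\,q^2\kappa_k}{\eta}\,\max\big\{\epsilon,\ \|\rho_v(\theta)-\sigma\|\big\}\tag{3}
$$
*for all $k\in J$ and all real $\theta'$ that agree with $\theta$ outside $J$ and satisfy $|\theta'_j-\theta_j|\le r_j/2$ for $j\in J$.*

The proof treats the logarithm of the distance from $\sigma$ as the potential of a charge distribution in the complex plane. Proposition 1 limits the total charge, so the potential can rise quickly near only a small fraction of real points. Near every other point, Cauchy's estimate bounds the derivative.

To compare with (1), take $q=1$. Let $\Lambda_k$ be the Lipschitz constant of $\theta_k\mapsto{\rm Tr}(O_{\rm obj}\rho_v)$ on the interval of length $r_k$ centered at the sample.

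**Corollary 3.** *Fix $\eta$ and suppose that $\theta_k$ has spread $w$.*

*(i) Let $\epsilon=\sqrt{D_v/D_h}\le\min(1,b_kw)$. Outside an event of probability $\eta$, every sample that obeys a volume law satisfies, for all $O_{\rm obj}$ at once,*
$$\Lambda_k\in O\big(\|O_{\rm obj}\|_\infty\,\kappa_k\sqrt{D_v/D_h}\big).$$

*(ii) Let $\epsilon=D^{-1/2}\le b_kw$. Suppose that $\rho(\theta)$ is distributed as $U\rho'U^\dagger$, with $U$ drawn from a 2-design independently of the state $\rho'$. For each fixed $O_{\rm obj}$, with probability at least $1-2\eta$,*
$$\Lambda_k\in O\big(\|O_{\rm obj}\|_\infty\,\kappa_k/\sqrt{D_vD_h}\big).$$

*Proof.* Part (i) follows from (2) and (3). For (ii), use the seminorm $|{\rm Tr}(O_{\rm obj}X)|/\|O_{\rm obj}\|_\infty$. If $O_0$ is the traceless part of $O_{\rm obj}\otimes I$, the standard second-moment formula gives
$$
\mathbb E_U\big[{\rm Tr}(O_0U\rho'U^\dagger)^2\big]=\frac{{\rm Tr}(O_0^2)\,({\rm Tr}\rho'^2-1/D)}{D^2-1}\le\frac{\|O_{\rm obj}\|_\infty^2}{D}.
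$$
By Markov's inequality, the maximum in (3) is at most $(\eta D)^{-1/2}$ with probability at least $1-\eta$. ∎

Take the smallest permitted $b_k$. Then $\kappa_k\in O(\|H_k\|_\infty)$ for full-period angles, and also whenever $b_kw\ge n$. In these cases part (i) gives (1) with both the design and the independence assumptions removed. Part (ii) keeps only the design assumption and gains a factor $D_v$, reaching the rate of [1].

For any polynomially bounded $b_k$ and $1/w$, the factor $\kappa_k$ is polynomial, so the plateau persists. For Boltzmann machines the bound involves no gap and no product structure for $H_k$.

The theorem also applies to nonlinear objectives. The derivative of the relative entropy $S(\rho_{\rm train}\|\rho_v)$ has modulus at most $\|\partial_k\rho_v\|_\infty/\lambda_{\min}(\rho_v)$. Under a volume law with $D_h\gg D_v^3$, we have $\lambda_{\min}\ge1/(2D_v)$, and this derivative is in $O(\kappa_k\sqrt{D_v^3/D_h})$. In that regime, the generative pretraining suggested in [2] also meets a plateau.

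### B. Width of the Plateau

Gradient-free methods may take steps much longer than $r_k$. The next theorem shows that the plateau covers these steps too, even when their direction is chosen with full knowledge of the model.

**Theorem 4 (Width of the plateau).** *In Theorem 2, let $J=\{1,\dots,N\}$ and set*
$$r_*=\min_kb_kr_k,\qquad R_0=\frac{L}{4\log(L/r_*)}.$$
*Outside an event of probability $\eta$, the following holds whenever $\|\rho_v(\theta)-\sigma\|\le\epsilon$. For all $1\le R\le R_0/e$, all real $\theta'$ with $|\theta'-\theta|_b\le R-1$, and all $k$,*
$$
\|\rho_v(\theta')-\sigma\|\le(R/R_0)^{2R_0},\qquad\|\partial_k\rho_v(\theta')\|\le2b_k(R/R_0)^{2R_0}.
$$

The proof applies Hadamard's three-circles theorem to the complex neighborhood constructed for Theorem 2.

Consider a volume law with $n_h\ge2n_v$, and let $N$, $1/\eta$ and $1/(b_kw)$ be polynomially bounded. Then $L\in\Theta(n_h)$ and $R_0\in\Theta(n_h/\log n_h)$. For every fixed $0<\gamma<1$, the Lipschitz constant with respect to $|\cdot|_b$ is $e^{-\Omega(n_h)}$ on the entire ball of radius $n_h^{1-\gamma}$. It is $e^{-\Omega(n_h/\log n_h)}$ on a ball of radius $\Omega(n_h/\log n_h)$.

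## IV. Boltzmann Machines with Random Eigenbases

Theorem 4 of [2] concerns a weight fixed at zero, which has no spread, so we treat that setting separately. Let $H_0=UEU^\dagger$ with $E$ real and diagonal. A random spectrum that is independent of $U$ is handled by conditioning. For a fixed Hermitian coupling $V$, define
$$
g=\frac{d}{d\theta}\bigg|_{\theta=0}\frac{{\rm Tr}\big((O_{\rm obj}\otimes I)e^{-H_0-\theta V}\big)}{{\rm Tr}\,e^{-H_0-\theta V}}.
$$
Averages of this kind are known as isospectral twirls, and they have been used to distinguish Clifford from Haar eigenbases [13].

Put $p=e^{-E}/{\rm Tr}\,e^{-E}$. The Kubo–Mori covariance map
$$\mathcal K(B)=\int_0^1p^tBp^{1-t}\,dt-p\,{\rm Tr}(pB)$$
is self-adjoint on Hermitian matrices with respect to $\langle B,B'\rangle={\rm Tr}(BB')$, and it annihilates $I$. Let $m_E$ and $s_E$ be the mean and standard deviation of its $D^2-1$ eigenvalues on traceless matrices. Let $O_0$ and $V_0$ be the traceless parts of $O_{\rm obj}\otimes I$ and $V$. Duhamel's formula gives
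$$g=-\langle U^\dagger O_0U,\ \mathcal K(U^\dagger V_0U)\rangle.\tag{4}$$
Below, $\mathsf X_v$ and $\mathsf Z_v$ are Pauli operators on one visible qubit, and $\mathsf Z_h$ acts on one hidden qubit.

**Theorem 5 (Gap-free Boltzmann gradient).** *Let $U$ be drawn from a unitary 4-design. There is an absolute constant $C_1$ such that, for every $E$,*
$$
\mathbb Eg=-m_E{\rm Tr}(O_0V_0),\qquad{\rm Var}(g)\le C_1\|O_{\rm obj}\|_\infty^2\|V\|_\infty^2s_E^2,\qquad s_E^2\le\frac{2\,{\rm Tr}(p^2)}{D}.
$$
*Conversely, for sufficiently large $D$ and every $E$, the objective $\mathsf Z_v$ has ${\rm Var}(g)\ge s_E^2/2$ for at least one of the couplings $\mathsf Z_v\mathsf Z_h$ and $\mathsf X_v\mathsf Z_h$.*

The upper bound follows from the Poincaré inequality on the unitary group, and the lower bound from Parseval's identity in the Pauli basis. Appendix C gives the details.

If ${\rm Tr}_hV=0$, the mean vanishes. For operators of unit norm, the gradient is then in $O(D^{-1/2})$ with high probability at every temperature, even for degenerate spectra. It is in $O(1/D)$ when $\|E\|_\infty\in O(1)$.

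The corresponding bound in [2] is $O(\Gamma\sqrt{D_v/D_h})$, where $\Gamma=\max_k|D^{-1}\sum_{j\ne k}(E_j-E_k)^{-1}|$. It is stated there for 2-designs. The next result shows that the stronger design assumption is necessary, both for that statement and for ours.

**Proposition 6.** *For $D_v=2$ and every $n_h\ge1$, there are a unitary 3-design and a nondegenerate spectrum with $\Gamma\in O(n)$ such that $O_{\rm obj}=\mathsf Z_v$ and $V=\mathsf X_v\mathsf Z_h$ give $|g|\ge1/10$ with probability greater than $1/2$.*

*Proof.* Write $Q=\mathsf Z_v$ and $W=e^{\pi QV/8}$. Since $Q$ and $V$ anticommute, $W$ is unitary and
$$W^\dagger QW=(Q+V)/\sqrt2,\qquad W^\dagger VW=(V-Q)/\sqrt2.$$
A uniformly random Clifford unitary $C$ forms a 3-design [14], and hence so does $U=WC$.

First take $E=\mathsf Z_v$. Then $P=CEC^\dagger$ is a uniformly random nonidentity Pauli string, up to sign. Let $\mathcal K_P$ be the covariance map of the Gibbs state of $P$. Equation (4) becomes
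$$g=\tfrac12\big(\langle Q,\mathcal K_PQ\rangle-\langle V,\mathcal K_PV\rangle\big).$$
For a nonidentity Pauli string $B$ that anticommutes with $P$,
$$\langle B,\mathcal K_PB\rangle=\int_0^1\frac{\cosh(2t-1)}{\cosh1}\,dt=\tanh1.$$
If $B$ commutes with $P$, the value is $1$, except that it is $1-\tanh^21$ when $B=\pm P$. Of the $D^2-1$ nonidentity strings, $D^2/2$ commute with exactly one of $Q$ and $V$. For each of these, $|g|\ge(1-\tanh1)/2>0.11$.

Now add $\gamma\,{\rm diag}(1,\dots,D)/D$ to $E$, with $0<\gamma\le1$. This multiplies each $p^t$ by a diagonal matrix within $e^\gamma-1$ of the identity. By Hölder's inequality, $g$ changes by $O(\gamma)$, uniformly in $D$ and $U$. A small absolute constant $\gamma$ therefore preserves $|g|\ge1/10$. The new levels satisfy $|E_j-E_k|\ge\gamma|j-k|/D$, so $\Gamma\le2(1+\log D)/\gamma$. ∎

## V. Optimality of the Bounds

Both the factor $\kappa_k$ and the radius $n_h/\log n_h$ are attained, up to constants, by networks with one visible qubit and one weight.

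**Proposition 7.** *Let $b,w>0$ and $0<\epsilon\le\min(1/2,bw)$. There is a unitary network with $2\|H_1\|_\infty\le b$ such that $\|\rho_v(x)-I/2\|_1\le\epsilon$ throughout $[-w/2,w/2]$, while*
$$\|\rho_v'(x)\|_1\ge\kappa_1\epsilon/57$$
*on at least a quarter of that interval. For $b=w=1$, there is also a network obeying the same distance bound whose visible state is pure at some $x\in O(L/\log L)$.*

*Proof.* Rescale so that $b=1$. Call a real function $f(x)=\sum_jc_je^{i\omega_jx}$ *admissible* if the sum is finite, $|\omega_j|\le1$ and $\sum_j|c_j|\le1$.

Such a function can be written as $\sum_ja_j\cos(\omega_jx+\varphi_j)$ with $a$ a probability vector, by assigning any leftover weight to $\omega=0$, $\varphi=\pi/2$. Take
$$
|\psi_0\rangle=\sum_{j,\,s=\pm1}\sqrt{a_j/2}\;e^{-is\varphi_j\mathsf Y/2}|0\rangle\otimes|j,s\rangle,\qquad H_1=\frac{\mathsf Y}2\otimes\sum_{j,s}s\omega_j|j,s\rangle\langle j,s|.
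$$
Then $\rho_v=(I+f\mathsf Z)/2$, so the two norms in the statement are $|f|$ and $|f'|$.

Put $\lambda=e+L/w$ and $y=L/(9\log\lambda)$, so that $\kappa_1=1+9y/w$.

Suppose first that $y<2\max(1,w)$. Then $\kappa_1\le19\max(1,1/w)$. The function $f=\epsilon\max(1,1/w)\sin x$ is admissible and is bounded by $\epsilon$ on the interval. Since $|\cos x|\ge1/2$ on at least half of the interval, the claim follows.

Otherwise let $d=\lfloor y\rfloor\ge y/2\ge\max(1,w)$, so that $\kappa_1\le19d/w$. Let $h=\sin(w/2d)$, which lies in $[w/(3d),w/(2d)]$, and take
$$f(x)=\epsilon\,T_d\big(\sin(x/d)/h\big),$$
where $T_d$ is the Chebyshev polynomial. Then $|f|\le\epsilon$ on the interval. The absolute coefficients of $T_d$ sum to at most $3^d$, so $f$ is admissible:
$$\sum_j|c_j|\le\epsilon(9d/w)^d\le\epsilon\lambda^d\le\epsilon e^{L/9}\le1.$$
Writing $\cos\phi=\sin(x/d)/h$ with $\phi\in[0,\pi]$ gives $|f'|\ge\epsilon d\,|\sin(d\phi)|/w$. For uniform $x$, the density of $\cos\phi$ on $[-1,1]$ is at least $dh/w\ge1/3$. Hence
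$$\mathbb E\sin^2(d\phi)\ge\frac13\int_0^\pi\sin^2(d\phi)\sin\phi\,{\rm d}\phi=\frac13\Big(1+\frac1{4d^2-1}\Big)\ge\frac13.$$
It follows that $|\sin(d\phi)|\ge1/3$ with probability at least $1/4$. On that event $|f'|\ge\kappa_1\epsilon/57$.

For the last statement, take the admissible function $f=\sin^d(x/d)$, where $d$ is the least positive integer with $(2d)^{-d}\le\epsilon$. Then $d\in O(L/\log L)$, $|f|\le\epsilon$ on $[-1/2,1/2]$, and $f(\pi d/2)=1$. ∎

These networks have hidden dimension $O(L)$, and their entropy deficit on the interval is at most $f^2\le\epsilon^2$. With $\epsilon^2=D_v/D_h$ and idle hidden qubits added, they obey the volume law. In particular, for constant $b$ and $w$, the factor $n_h/\log n_h$ by which Corollary 3(i) exceeds (1) cannot be removed.

## VI. Conclusion

A volume law at a slightly randomized point forces small gradients in both unitary networks and Boltzmann machines, and it keeps them small over a nearly linear distance. Choosing a structured ansatz that is far from a design, correlating the weights, or narrowing the initialization to an inverse-polynomial width does not remove the plateau unless it also removes the volume law.

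Our results do not determine which architectures obey a volume law. They reduce the existence of the plateau to that question, which concerns only the visible state. We have also not optimized the factor $q^2$ in Theorem 2, and its correct order remains open.

## Appendix A: Proof of the Gradient Bound

We begin with an estimate in one complex variable.

**Lemma 8.** *Let $u\ge0$ be continuous and subharmonic on $\mathbb C$. Suppose that $u\le m\log\lambda$ on $|z|\le\lambda\ell$, where $m,\ell>0$ and $\lambda>1$. For $0<r\le\ell/2$ and $t>0$, the set*
$$\Big\{x\in[-\ell/2,\ell/2]:\ \max_{|z|\le r}u(x+z)>u(x)+t\Big\}$$
*has Lebesgue measure at most $6\pi mr/t$.*

*Proof.* Define $v(z)=\max\{u(z),m\log(|z|/\ell)\}$ for $|z|<\lambda\ell$, and $v(z)=m\log(|z|/\ell)$ elsewhere. The logarithm dominates $u$ on the circle $|z|=\lambda\ell$. Hence $v$ is continuous, and it is subharmonic by the gluing theorem [15]. Since $u\ge0$, we have $v=u$ on $|z|\le\ell$.

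The Riesz decomposition [15] gives a finite, compactly supported positive measure $\mu$ such that $v(z)-\int\log|z-\zeta|\,d\mu(\zeta)$ is harmonic on $\mathbb C$. At infinity this difference equals $(m-\mu(\mathbb C))\log|z|+O(1)$. By Liouville's theorem it is constant, and so $\mu(\mathbb C)=m$. The measure has no atoms because $v$ is finite everywhere.

For $a\ne0$ and $|z|\le r$, we have $|a+z|^2\le|a|^2+r^2+2{\rm Re}(z\bar a)$. Using $\log(1+s)\le s$ gives
$$
\log\frac{|a+z|}{|a|}\le\frac12\log\Big(1+\frac{r^2}{|a|^2}\Big)+{\rm Re}\frac{z\bar a}{|a|^2+r^2}.\tag{A1}
$$
Let $y_\zeta=\sqrt{({\rm Im}\,\zeta)^2+r^2}$, and define
$$
F(x)=\frac12\int\log\Big(1+\frac{r^2}{|x-\zeta|^2}\Big)d\mu(\zeta),\qquad\Phi(x)=\int\frac{i\,d\mu(\zeta)}{x-{\rm Re}\,\zeta+iy_\zeta}.
$$
Take $a=x-\zeta$ with $x$ real, so that $|a|^2+r^2=(x-{\rm Re}\,\zeta)^2+y_\zeta^2$. The integral $\int\bar a/(|a|^2+r^2)\,d\mu$ has real part ${\rm Im}\,\Phi(x)$, and its imaginary part has modulus at most ${\rm Re}\,\Phi(x)$. Integrating (A1) therefore yields, for $|x|\le\ell/2$,
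$$\max_{|z|\le r}u(x+z)-u(x)\le F(x)+r|\Phi(x)|.\tag{A2}$$

Since $\int_{\mathbb R}\log(1+r^2/s^2)\,ds=2\pi r$, we have $\int_{\mathbb R}F\le\pi mr$. Thus $F>t/2$ on a set of measure at most $2\pi mr/t$.

The function $\Phi$ is holomorphic near the closed upper half-plane and has positive real part there. For $\tau>0$, put $\Psi=\Phi/(\Phi+\tau)$. Then
$${\rm Re}\,\Psi=\frac{|\Phi|^2+\tau\,{\rm Re}\,\Phi}{|\Phi+\tau|^2}$$
is nonnegative, and it is at least $1/2$ wherever $|\Phi|\ge\tau$.

At infinity, $\Psi(z)=im/(\tau z)+O(|z|^{-2})$. Cauchy's theorem on large half-discs gives $\int_{\mathbb R}{\rm Re}\,\Psi=\pi m/\tau$. Hence $|\Phi|\ge\tau$ on a set of measure at most $2\pi m/\tau$. Taking $\tau=t/(2r)$ and using (A2) proves the lemma. ∎

**Proof of Theorem 2.** Label $J=\{1,\dots,q\}$ and define the entire function
$$G={\rm Tr}_hA-\sigma\,{\rm Tr}A.$$
At real points $G=Z(\rho_v-\sigma)$. Proposition 1 gives, for real $\theta$,
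$$\|G(\theta+z)\|\le2e^{|z|_b}Z(\theta).\tag{A3}$$
For $0\le j\le q$ and $\xi\in\mathbb C^N$, let
$$M_j(\xi)=\max\big\{\|G(\xi+z)\|:\ |z_i|\le r_i\text{ for }i\le j,\ z_i=0\text{ for }i>j\big\}.$$
A seminorm is a supremum of moduli of linear functionals. For any $a>0$, the function $\log\max(1,M_j/a)$ is therefore a continuous supremum of subharmonic functions of each coordinate, and so it is subharmonic in each coordinate. We also note that $\sum_{k\in J}b_kr_k\le1/65$.

We claim that, for each $1\le j\le q$,
$$
\max\{M_j(\theta),\epsilon Z(\theta)\}\le e^{1/q}\max\{M_{j-1}(\theta),\epsilon Z(\theta)\}\tag{A4}
$$
fails with probability at most $\eta/q$.

Abbreviate $b=b_j$, $r=r_j$, $\kappa=\kappa_j$ and $\lambda=e+L/(bw)$. Condition on the model, the other weights, and the interval from which $\theta_j$ is drawn. Then $\theta=c+xe_j$ for a fixed $c\in\mathbb R^N$, with $x$ uniform on $[-\ell/2,\ell/2]$.

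*Short intervals.* Markov's inequality shows that $\ell<2r$ has probability at most $2r/w$. Since $bw\ge\epsilon$ and $L\ge2$, we have $\lambda\le(e+L)/\epsilon\le e^{2L}$. Hence $1/w\le2\kappa$, and this probability is at most $4r\kappa$.

*Long intervals.* Suppose that $\ell\ge2r$, and put $a=\epsilon e^{-b\ell/2}Z(c)$. By Proposition 1, $a\le\epsilon Z(\theta)$ throughout the interval. Define
$$u(\zeta)=\log\max\{1,\ M_{j-1}(c+\zeta e_j)/a\}.$$
For $|\zeta|\le\lambda\ell$, (A3) gives
$$u(\zeta)\le\log(2/\epsilon)+\tfrac1{65}+b\ell(\lambda+\tfrac12)\le L+b\ell(\lambda+\tfrac12)=:m\log\lambda.$$
Apply Lemma 8 with $t=1/q$. Except with conditional probability $6\pi mrq/\ell$, we obtain
$$\max\{M_j(\theta),a\}\le e^{1/q}\max\{M_{j-1}(\theta),a\}.$$
This implies (A4) because $a\le\epsilon Z(\theta)$. Averaging over the interval, and using $b\lambda=eb+L/w$, bounds this contribution to the failure probability by
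$$
6\pi rq\,\frac{2L/w+(e+\frac12)b}{\log\lambda}\le6\pi\big(e+\tfrac12\big)rq\kappa\le61\,rq\kappa.
$$
The two cases together contribute at most $65rq\kappa=\eta/q$, which proves the claim.

Write $\Delta=\max\{\epsilon,\|\rho_v(\theta)-\sigma\|\}$. By a union bound, all $q$ inequalities (A4) hold with probability at least $1-\eta$. Chaining them gives
$$M_q(\theta)\le e\,Z(\theta)\,\Delta.\tag{A5}$$

Now let $\theta'$ be as in the theorem. The disc of radius $r_k/2$ about $\theta'$ in coordinate $k$ lies inside the polydisc defining $M_q(\theta)$. Cauchy's estimate gives $\|\partial_kG(\theta')\|\le2M_q(\theta)/r_k$. Moreover,
$$\partial_k\rho_v=\frac{\partial_kG-G\,\partial_k\log Z}{Z},\qquad|\partial_k\log Z|\le b_k,\tag{A6}$$
and $Z(\theta)/Z(\theta')\le e^{1/65}$. We conclude that
$$\|\partial_k\rho_v(\theta')\|\le\Big(\frac2{r_k}+b_k\Big)e^{1+1/65}\Delta\le\frac{6\Delta}{r_k},$$
which is (3). ∎

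## Appendix B: Proof of the Plateau Width

**Proof of Theorem 4.** Work on the event (A5), and suppose that $\Delta=\epsilon=e^{2-L}$. Fix $z\in\mathbb C^N$ with $|z|_b=1$, and consider the entire function $\zeta\mapsto G(\theta+\zeta z)/Z(\theta)$.

For $|\zeta|\le r_*$ we have $|\zeta z_k|\le r_k$ for every $k$, so (A5) bounds its seminorm by $e^{3-L}$. For $|\zeta|\le R_0$, (A3) bounds it by $2e^{R_0}$.

Apply the three-circles theorem to each linear functional dominated by the seminorm. With $\alpha=\log(R_0/R)/\log(R_0/r_*)$, it gives, for $|\zeta|\le R$,
$$\frac{\|G(\theta+\zeta z)\|}{Z(\theta)}\le e^{(3-L)\alpha}(2e^{R_0})^{1-\alpha}\le e^{R_0+1-L\alpha}.$$
The last step uses $R_0\ge e$. Since $R_0\le L$, the definition of $R_0$ implies $L\alpha\ge4R_0\log(R_0/R)$. As the direction was arbitrary, every complex $z$ with $|z|_b\le R$ satisfies
$$\|G(\theta+z)\|\le K:=Z(\theta)\,e^{R_0+1}(R/R_0)^{4R_0}.$$

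For real $\theta'$ with $|\theta'-\theta|_b\le R-1$, Proposition 1 and $R/R_0\le1/e$ give
$$K/Z(\theta')\le e^{R+R_0}(R/R_0)^{4R_0}\le(R/R_0)^{2R_0}.$$
This proves the first inequality. Cauchy's estimate on a disc of radius $1/b_k$ gives $\|\partial_kG(\theta')\|\le b_kK$, and (A6) then proves the second. ∎

## Appendix C: Proof of the Gap-Free Boltzmann Gradient

We use the Poincaré inequality for Haar measure on $\mathrm U(D)$ with the Hilbert–Schmidt metric. It states that every smooth real function $F$ satisfies
$${\rm Var}(F)\le\frac{C_0}{D}\,\mathbb E|\nabla F|^2$$
for an absolute constant $C_0$. It follows from the logarithmic Sobolev inequality in [16].

**Proof of Theorem 5.** By (4), $g^2$ is homogeneous of degree four in each of $U$ and $\bar U$. The mean and variance of $g$ therefore agree with their Haar values, and we may take $U$ to be Haar distributed.

Let $\mathcal T$ be the space of traceless Hermitian matrices. For a linear map $\mathcal M$ on $\mathcal T$ and $B,B'\in\mathcal T$, Schur's lemma gives
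$$\mathbb E\langle U^\dagger BU,\ \mathcal M(U^\dagger B'U)\rangle=\frac{{\rm Tr}\,\mathcal M}{D^2-1}\,\langle B,B'\rangle.\tag{C1}$$
Taking $\mathcal M=\mathcal K$ gives the stated mean.

Next put $\widetilde{\mathcal K}=\mathcal K-m_E\,{\rm id}$ on $\mathcal T$, and let $B_1=U^\dagger O_0U$ and $B_2=U^\dagger V_0U$. Since $\langle B_1,B_2\rangle$ does not depend on $U$,
$$g-\mathbb Eg=-\langle B_1,\widetilde{\mathcal K}B_2\rangle.$$
Along the curve $Ue^{itX}$, with $X$ Hermitian, the derivative of $B_j$ at $t=0$ is $-i[X,B_j]$. Adding a multiple of $I$ to $B_j$ leaves this commutator unchanged. Hence
$$|\nabla g|\le2\|O_{\rm obj}\|_\infty\|\widetilde{\mathcal K}B_2\|_2+2\|V\|_\infty\|\widetilde{\mathcal K}B_1\|_2.$$
Equation (C1) with $\mathcal M=\widetilde{\mathcal K}^2$ gives $\mathbb E\|\widetilde{\mathcal K}B_2\|_2^2=s_E^2\|V_0\|_2^2\le Ds_E^2\|V\|_\infty^2$, and similarly for $B_1$. Therefore
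$$\mathbb E|\nabla g|^2\le16D\|O_{\rm obj}\|_\infty^2\|V\|_\infty^2s_E^2,$$
and the variance bound holds with $C_1=16C_0$. This argument did not use that the objective acts only on the visible units.

To bound $s_E$, let $\mathcal J(B)=\int_0^1p^tBp^{1-t}dt$. With $B'=B-{\rm Tr}(pB)I$, we have
$$\langle B,\mathcal KB\rangle=\langle B',\mathcal JB'\rangle=\langle B,\mathcal JB\rangle-({\rm Tr}\,pB)^2.$$
The eigenvalues of $\mathcal J$ are $\int_0^1p_i^tp_j^{1-t}dt$, and they lie in $[0,(p_i+p_j)/2]$. Thus $0\le\mathcal K\le\mathcal J$, and
$$s_E^2\le\frac{{\rm Tr}\,\mathcal J^2}{D^2-1}\le\frac{D\,{\rm Tr}(p^2)}{D^2-1}\le\frac{2\,{\rm Tr}(p^2)}D.$$

For the lower bound, the matrices $U^\dagger PU/\sqrt D$, with $P$ a nonidentity Pauli string, form an orthonormal basis of $\mathcal T$. For every $U$, Parseval's identity gives
$$\sum_{P,Q\ne I}\langle U^\dagger PU,\ \widetilde{\mathcal K}(U^\dagger QU)\rangle^2=D^2(D^2-1)s_E^2.$$
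By the upper bound, each of the $D^2-1$ terms with $P=Q$ has expectation at most $C_1s_E^2$. Some pair $P\ne Q$ therefore has variance at least $s_E^2(D^2-C_1)/(D^2-2)$, which is at least $s_E^2/2$ for large $D$.

Up to signs, a Clifford unitary maps this pair to $(\mathsf Z_v,\mathsf Z_v\mathsf Z_h)$ if the strings commute, and to $(\mathsf Z_v,\mathsf X_v\mathsf Z_h)$ if they anticommute. The invariance of Haar measure completes the proof. ∎
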